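# EXACT BEST SUBSET SELECTION AT AND BELOW THE BIC PENALTY

Claude

*Autonomous unpublished manuscript*

Best subset selection is usually regarded as computationally out of reach, and the known polynomial-time guarantees mostly concern situations in which the best subset is the true model. This article treats the opposite situation, in which the optimum contains polynomially many spurious or borderline variables. We consider Gaussian linear regression with an arbitrary well-conditioned design of $d$ columns and randomly placed coefficients of arbitrary size. If the penalty and the sparsity admit about $k\ge\sqrt d$ variables, we prove that every local optimum, for a sufficiently large fixed neighborhood, differs from the global optimum in at most $k^2/d^{1-\delta}$ variables. The order $k^2/d$ cannot be improved. When $k$ is of order $\sqrt d$, we give a polynomial-time algorithm that lists all local optima. In particular, with high probability the exact BIC model can be computed in polynomial time when $d$ is proportional to the sample size, with no minimum signal condition.

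*Key words and phrases.* Average-case complexity, best subset selection, BIC, entropy penalty, local optimum, stepwise regression.

**1. Introduction.** Hunter and Li [10] maximize a broad family of penalized likelihoods with MM algorithms, but their method cannot handle the entropy penalty, which yields AIC and BIC. In their experiments BIC is statistically competitive, and their objection to it is the exponential cost of searching all models. They also remark on the interest of knowing whether a penalized likelihood has several local maxima. Here we ask how expensive the exact optimum really is when the data come from a linear model, and how far from it the local optima can lie.

The problem is NP-hard in the worst case [11, 13]. Branch-and-bound and mixed-integer methods [2, 7] are exact but have no polynomial time bound, and local combinatorial search [9] may stop at a local optimum. Huo and Ni [11] give conditions on the data under which stepwise algorithms reach the optimum. Zhang and Zhang [17] compare local and global solutions at the scale of the estimation error. The polynomial-time guarantees of Zhu et al. [18] and Guo, Zhu and Fan [8] assume signals strong enough to identify the true model.

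Recovery of the true model requires a penalty of roughly $2\log d$ per variable [6]. BIC falls short of this once $d$ is much larger than $\sqrt n$ [4]. For $d$ proportional to $n$ it selects about $\sqrt{n/\log n}$ noise variables, and whether each is selected depends on which others are. We know of no earlier polynomial-time guarantee for correlated designs in this regime. Replica calculations for random designs [14] suggest that subset selection can have very many local optima.

We prove three results. First, for every well-conditioned design, local optima are within roughly $k^2/d$ variables of the global optimum, where $k$ is the nominal model size. The exponent in the cost of exact selection therefore drops from $k$ to about $k^2/d$. Second, some nearly orthogonal designs attain this distance. Third, at the BIC penalty the cost is polynomial.

Several ingredients are borrowed. Random supports and signs are used as in Candès and Plan [3]. Splitting the graph of strong correlations into small components comes from graphlet screening [12]. Our bound on near ties adapts the idea behind Wegner's estimate [16] and the isolation arguments of Beier and Vöcking [1]. The random rounding is Maurey's empirical method [15].

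Section 2 describes the model. Section 3 states the upper bounds and the algorithm. Section 4 gives examples, including the lower bound, and Section 5 discusses limitations. The longer proofs are in the Appendix.

**2. Subset selection with the entropy penalty.** Let $y=X\beta+\sigma\varepsilon$, where $\varepsilon\sim N(0,I_n)$ and $X$ is a fixed $n\times d$ matrix with columns of unit length. Put $G=X^TX$. A model is a set $S\subset\{1,\dots,d\}$, with residual sum of squares $\mathrm{RSS}(S)$. Maximizing the entropy-penalized likelihood amounts to minimizing

$$Q(S)=\mathrm{RSS}(S)/\sigma^2+\kappa|S|. \tag{2.1}$$

BIC corresponds to $\kappa=\log n$. The minimizer $\hat S$ is almost surely unique. We take $\sigma=1$ except in Corollary 3.1, which treats unknown variance.

Fix any $K\ge2$ and assume the following.

(C1) The eigenvalues of $G$ lie in $[1/K,K]$.

(C2) The $\beta_j$ are independent, symmetric and independent of $\varepsilon$, with $P(\beta_j\ne0)\le\pi\le d^{-1/K}$.

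(C3) $K^{-1}\log d\le\kappa\le K\log d$.

Condition (C1) permits strongly correlated columns. Condition (C2) permits $\beta=0$ and places no restriction on the sizes of the nonzero coefficients, all of which may sit at the selection threshold. Define

$$f=\max\{e^{-\kappa/2},\pi,d^{-1/2}\},\qquad k=fd,\qquad m=k^2/d=f^2d.$$

The proofs show that $|\hat S|\le k$ up to logarithmic factors. "With high probability" means with probability at least $1-d^{-c}$ for some $c>0$ and all large $d$, uniformly under (C1)–(C3).

Call $S$ *$(L,\tau)$-stable* if $Q(S')\ge Q(S)-\tau$ whenever $|S\triangle S'|\le L$. Call it *$L$-stable* if this holds with $\tau=\kappa d^{-1/2}$. Every local minimizer for moves of at most $L$ variables is $L$-stable. To find an $L$-stable model, start from the full model and accept any such move that gains more than $\kappa d^{-1/2}$. The full model is within $\kappa d$ of optimal, so at most $d^{3/2}$ moves are made.

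## 3. From local to global optima.

### 3.1. *An exchange inequality.*

Two stable models can disagree only where a decision is nearly tied.

PROPOSITION 3.1. *Let $b,b'$ be the least squares coefficients of $S,S'$, and let $\Delta=b'-b$. For $R\subset S\cap S'$ put $H=X^T(I-P_R)X$, where $P_R$ projects onto the columns in $R$. If $F$ is disjoint from $R$ and $E=F\cap(S\triangle S')$, then*

$$\{Q(S\triangle E)-Q(S)\}+\{Q(S'\triangle E)-Q(S')\}\le-2\sum_{j\in F,\ l\notin F}\Delta_jH_{jl}\Delta_l. \tag{3.1}$$

To see this, minimize over the coefficients in $R$. The residual sum of squares becomes a quadratic function of the other coefficients, with Hessian $2H$. Exchanging the $F$-coordinates of $b$ and $b'$ changes the sum of its two values by the right side of (3.1) and preserves the total model size. Refitting can only lower the sum.

### 3.2. *The distance between optima.*

The following calculation is only a guide. About $fdu$ test statistics lie within $u$ of the selection threshold. Changing $r$ decisions shifts a typical statistic by about $\sqrt{r/d}$. A set of changes can therefore sustain itself only if $r$ is at most about $fd\sqrt{r/d}$, that is, at most about $m$.

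THEOREM 3.1. *Assume (C1)–(C3). For each $\delta>0$ there is $L=L(K,\delta)$ such that, with high probability, every $L$-stable model satisfies*

$$|S\triangle\hat S|\le md^{\delta}=k^2/d^{1-\delta}.$$

Apply the theorem with $\delta/2$ and search the Hamming ball around one stable model. Once $G$ and $X^Ty$ are formed, this finds $\hat S$ in $\exp(md^\delta)$ operations. The same quantity bounds the number of stable models.

### 3.3. *The algorithm.*

Now suppose $f\le Kd^{-1/2}$. We shall see that the distance is then $O(\log d)$. A Hamming ball of that radius still has superpolynomial size, so we guess the changed variables through successively denser samples, each of which narrows the candidates for the next.

The algorithm uses constants $a,\rho,L,A,B$ that depend only on $K$. Put $\theta=d^{-a}$, and call $j\neq l$ *adjacent* if $|G_{jl}|>\theta$. Distances between variables refer to this graph. Given a center $S_0$, let

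$$\gamma_j=\{Q(S_0\triangle\{j\})-Q(S_0)\}/\kappa.$$

Let $W_0$ consist of the variables with $\gamma_j\le\theta^{2/3}$ that have no other such variable within distance $\rho$.

Given $M\ge1$, a set $P$ and labels $v\in\{0,\pm1\}^P$, the *core* $U_M(P,v)$ is the largest $T\subset W_0$ such that every $j\in T\setminus P$ satisfies

$$\gamma_j\le A\bigg\{\sqrt{\frac{\log d}{d}}+M\Big|\sum_{l\in P}G_{jl}v_l\Big|+M\Big(\sum_{l\in T\setminus\{j\}}G_{jl}^2\Big)^{1/2}\bigg\}. \tag{3.2}$$

Such sets $T$ are closed under unions, so the core is found by repeatedly deleting violators from $W_0$.

The procedure Search$(S_0)$ begins with $P=\emptyset$ and with $M$ the power of 2 in $[\log d,2\log d)$.

1. Compute $U=U_M(P,v)$. Abandon this branch if $|U|>BM^2\log d$.
2. If $M=1$, output $S_0\triangle E$ for every $E\subset U$.
3. Otherwise, for every $P'\subset U$ with $|P'|\le B(\log d)/M$ and every labeling $v'$ of $P'$, return to step 1 with $(P',v',M/2)$.

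The full algorithm finds an $L$-stable model and runs Search from it. It then runs Search again from the best model found.

### 3.4. *Cost and correctness.*

Step 3 creates at most $(3eM^3)^{B(\log d)/M}$ branches. The product of these numbers over $M=2,4,8,\dots$ is $d^{O(1)}$, and step 2 produces at most $2^{B\log d}$ models. The number of arithmetic operations is thus polynomial in $n$ on every input.

THEOREM 3.2. *Assume (C1)–(C3) and $f\le Kd^{-1/2}$. The constants can be chosen so that, with high probability, every $L$-stable model differs from $\hat S$ in $O(\log d)$ variables, and the output of the algorithm contains every $L$-stable model, including $\hat S$.*

COROLLARY 3.1. *Assume (C1), (C2), $\pi\le Kd^{-1/2}$ and $n^{1/K}\le d\le(1-1/K)n$, with $\sigma$ unknown. There is a polynomial-time algorithm that, with high probability, returns the exact minimizer over all $2^d$ models of*

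$$\mathrm{BIC}(S)=n\log\mathrm{RSS}(S)+|S|\log n.$$

## 4. Examples.

EXAMPLE 1 (*Autoregressive covariates*). Suppose the rows of the design are independent Gaussian vectors with correlations $r^{|j-l|}$, for any fixed $|r|<1$, and that $d/n$ tends to a limit in $(0,1)$. After the columns are normalized, (C1) holds with probability tending to one. Corollary 3.1 then applies with $O(\sqrt d)$ randomly placed signals of any sizes.

EXAMPLE 2 (*Many weak signals*). Let $\pi=d^{-\vartheta}$ and $\kappa=2\log(1/\pi)$, with $0<\vartheta\le1/2$. There may be about $d^{1-\vartheta}$ signals at the detection threshold, so that exact recovery is impossible. Nevertheless, local search reproduces the best subset apart from at most $d^{1-2\vartheta+\delta}$ variables.

EXAMPLE 3 (*Sharpness*). Weakly coupled Hadamard blocks show that the order $m$ in Theorem 3.1 cannot be reduced, however large the neighborhood.

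PROPOSITION 4.1. *Fix $L$, let $\beta=0$, and suppose $K^{-1}\log d\le\kappa\le\log d$. For large $d$ there are designs with $\|G-I\|\to0$ for which a nonoptimal $(L,0)$-stable model exists with probability at least $\kappa^{-3L-3}$. If $N=m\kappa^{-3L-4}\to\infty$, then with probability tending to one there are at least $2^N$ models that are $(L,0)$-stable, and one of them differs from $\hat S$ in at least $N$ variables.*

**5. Discussion.** For well-conditioned designs and penalties of order $\log d$, the quantity $k^2/d$ gives the worst-case order, up to $d^\delta$, of both the diameter of the set of local optima and the logarithm of their number. BIC in proportional dimension has $k^2/d$ of order one, and its exact optimum is computable in polynomial time even though it is far from the true model.

The polynomial obtained here has a large degree, and the algorithm does not certify its answer. We do not propose it as a replacement for practical solvers. Proposition 4.1 concerns local optima and is not a lower bound on running time.

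The proofs use Gaussian errors, random signal locations and both eigenvalue bounds. They do not cover the constant penalty of AIC, the case $d>n$, equicorrelated designs, or the logistic and Cox models studied in [10].

## APPENDIX

**Conventions.** Put $t=\sqrt\kappa$ and $\zeta=X^T\varepsilon\sim N(0,G)$. Let $\theta=d^{-a}$, with $a>0$ sufficiently small. Numbered constants depend only on $K$ and are fixed before $a$; the constants $C,c$ may also depend on $a$. We write $x\lesssim y$, or $x=O^*(y)$, for $|x|\le C(\log d)^Cy$. The norm $\|\cdot\|$ is Euclidean.

Since $\sum_lG_{jl}^2\le K$, the graph of Section 3.3 has degrees at most $K\theta^{-2}$. Let $G_{[\lambda]}$ be $G$ with all entries exceeding $\lambda$ in absolute value set to zero, and put $J=G_{[\theta]}$. The matrix $G-G_{[\lambda]}$ has absolute row sums at most $K/\lambda$, so $\|J\|\le C/\theta$. Write $|J|_{FF'}$ for the largest absolute entry of the block $J_{FF'}$.

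We use the following case of Theorem 1 of [5]. If $\zeta\sim N(0,G)$, where $G$ has unit diagonal and $G\preceq KI$, then for nonnegative functions $g_j$,

$$E\prod_jg_j(\zeta_j)\le\prod_j\{Eg_j(\zeta_j)^K\}^{1/K}. \tag{A.1}$$

Integrating over the independent $\beta_j$ first and using Jensen's inequality extends this to functions of $(\beta_j,\zeta_j)$. Applied to exponentials, it gives Bernstein's inequality: with probability at least $1-d^{-10}$,

$$\Big|\sum_j(g_j-Eg_j)\Big|\lesssim\Big(\sum_jEg_j^2\Big)^{1/2}+\max_j\|g_j\|_\infty. \tag{A.2}$$

Let $\epsilon_0=1/(25K^2)$. Call $j$ an *anchor* if $\beta_j\ne0$ or $|\zeta_j|>\epsilon_0t$. By (A.1), any $i$ given variables are all anchors with probability at most $d^{-c_1i}$.

A set is *$\rho$-connected* if it is connected when variables at distance at most $\rho$ are joined. There are at most $d^{1+3a\rho s}$ ways to choose such a set of size $s$ together with a subset of it. Hence, with $C_1=4/c_1$ and for each fixed $\rho$, with high probability

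$$\text{every }\rho\text{-connected set }T\text{ contains at most }C_1(1+a\rho|T|)\text{ anchors}. \tag{A.3}$$

Fix $L_0=\lceil2C_1/\epsilon_0^2\rceil$, $L_1=\lceil6C_1L_0\rceil$, $\rho=3L_1$ and $L_2=\rho L_1$. A *cell* is a nonempty set of size and diameter at most $L_2$. A *family* is a collection of pairwise disjoint, nonadjacent cells. A *transversal* of a family takes at most one point from each cell.

A random collection $\mathcal W$ of sets, closed under taking subsets, is *$p$-spread* if $P(W\in\mathcal W)\le p^{|W|}$ for every $W$.

LEMMA A.1. *Let $\mathcal W$ be $p$-spread.*

(a) *For fixed $\alpha_j\ge0$ and an integer $s\ge1$, with probability at least $1-e^{-s}$ every $W\in\mathcal W$ satisfies $\sum_{j\in W}\alpha_j\le ep\sum_j\alpha_j+s\max_j\alpha_j$.*

(b) *If $p\le\lambda^2<1$, then with high probability, for all $W\in\mathcal W$, $u\in\mathbb R^d$ and $x>0$,*

$$\#\{j\in W:|(G_{[\lambda]}u)_j|\ge x\}\lesssim p\|u\|^2/x^2+\lambda\|u\|_1/x, \tag{A.4}$$

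$$\sum_{j\in W}|(G_{[\lambda]}u)_j|\lesssim\sqrt{p|W|}\,\|u\|+\lambda\|u\|_1. \tag{A.5}$$

PROOF. (a) Sum $\alpha_{j_1}\cdots\alpha_{j_s}$ over ordered tuples of distinct points that form a member of $\mathcal W$. The expectation is at most $(p\sum\alpha_j)^s$, while a violating $W$ makes the sum exceed $(ep\sum\alpha_j)^s$. Apply Markov's inequality.

(b) For an integer vector $v$, let $B_v=\{j:|(G_{[\lambda]}v)_j|\ge\lambda/2\}$. At most $(2d)^i$ such vectors have $\|v\|_1=i$. Part (a) and a union bound therefore give, for all $v$ and $W$,

$$|W\cap B_v|\le ep|B_v|+C\|v\|_1\log d.$$

Now let $v$ be obtained from $\lambda u/x$ by independent unbiased rounding to neighboring integers, so that $E\|v\|_1=\lambda\|u\|_1/x$. Suppose $|(G_{[\lambda]}u)_j|\ge x$. Then $Y=(G_{[\lambda]}v)_j$ has $|EY|\ge\lambda$ and centered summands bounded by $\lambda$. Thus $EY^4\le C(EY^2)^2$, and the Paley–Zygmund inequality gives $P(j\in B_v)\ge c$.

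Next, write

$$G_{[\lambda]}v=(\lambda/x)Gu-(\lambda/x)(G-G_{[\lambda]})u+G_{[\lambda]}(v-Ev).$$

Counting the large entries of these three terms by their $\ell_2$, $\ell_1$ and $\ell_2$ norms gives $E|B_v|\le C\|u\|^2/x^2+C\|u\|_1/(x\lambda)$. Averaging over $v$ proves (A.4). The count in (A.4) is at most $|W|$ and vanishes for $x>\lambda\|u\|_1$, so integration over $x$ gives (A.5). □

The transversals of families whose cells each contain an anchor form a $\theta^2$-spread collection, since each point has its own anchor within distance $L_2$ and $a$ is small. The union $T$ of such a family is covered by $L_2$ transversals, so with high probability

$$\sum_{j\in T}|(Ju)_j|\lesssim\theta\big(\sqrt{|T|}\,\|u\|+\|u\|_1\big)\quad\text{for all such }T\text{ and all }u. \tag{A.6}$$

Let $\mathcal G$ be the event that (A.6) holds and $\|\zeta\|_\infty\le2\sqrt{\log d}$. We work on $\mathcal G$ throughout.

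A singleton $\{j\}$ is *active* if $\beta_j\ne0$ or $|\zeta_j|\ge t-1/t$. A larger cell $F$ is *active* if it contains an anchor and

$$\chi_F^2+\kappa\nu_F\ge(1+c_2)\kappa,$$

where $\chi_F^2=\zeta_F^TG_{FF}^{-1}\zeta_F$, $\nu_F=\#\{j\in F:\beta_j\ne0\}$ and $c_2=1/(5K)$. For any nonempty set $D$, define

$$\mathrm{gap}(D)=t^{-1}\min_{\emptyset\ne E\subset D}\{Q(\hat S\triangle E)-Q(\hat S)\}.$$

LEMMA A.2. *There are $C_0,c_0>0$ for which the following holds, with $\phi(F)=C_0f$ for singletons and $\phi(F)=fd^{-2c_0}$ for larger cells. For any family $\mathcal F$, any disjoint sets $D_i$ of bounded size and any $u_i>0$,*

$$P\{\mathcal G;\ \mathcal F\text{ active};\ \mathrm{gap}(D_i)\le u_i\text{ for all }i\}\le\prod_{F\in\mathcal F}\phi(F)\prod_iCt^{|D_i|-1}u_i.$$

PROOF. We first show that the last product bounds the probability of the gap conditions *whatever the mean of $y$*. We may assume that all $u_i\le1$. At the cost of a constant factor for each $i$, fix the minimizing sets $E_i\subset D_i$. With $E=\bigcup E_i$, also fix $E^+=E\cap\hat S$ and $E^-=E\setminus\hat S$.

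Let $S$ minimize $Q$ among the models with $S\cap E=E^+$. Let $b$ be its coefficient vector, $z=X^T(y-Xb)$ and $v=(b_{E^+},z_{E^-})$. Consider adding $X_{E^+}\alpha+w$ to $y$, where $w$ is in the column space of $X$ and is orthogonal to every column outside $E^-$. This changes the residual sums of squares of all the competing models by the same amount, so $S$ does not change. It adds $(\alpha,X_{E^-}^Tw)$ to $v$, and this linear map has singular values at least $K^{-1/2}$. Given the component of $y$ orthogonal to these directions, $S$ is therefore fixed and $v$ has density at most $K^{|E|/2}$.

It remains to bound a volume for each $E_i$. Dropping the index $i$,

$$\mathrm{RSS}(S\triangle E)-\mathrm{RSS}(S)=\min\{u^TGu-2z_{E^-}^Tu_{E^-}:\ u_{E^+}=-b_{E^+},\ \mathrm{supp}\,u\subset S\cup E\}.$$

This is a quadratic form $\Phi(v_E)$. It satisfies $\Phi(b,z)\ge\|b\|^2/K-K\|z\|^2$ and $\Phi(0,z)\le-\|z\|^2/K$. Since $\langle\nabla\Phi,(b,-z)\rangle=2\Phi(b,0)-2\Phi(0,z)$, we have $\|\nabla\Phi\|\ge2\|v_E\|/K$.

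At the optimum, $|b_j|\ge t$ on $S$ and $|z_j|\le t$ everywhere. The gap condition reads $0\le\Phi+\kappa(|E^-|-|E^+|)\le tu_i$, and it forces $ct\le\|v_E\|\le Ct$. Some partial derivative of $\Phi$ thus has absolute value at least $ct$. On a line in that coordinate direction, the points with this property that satisfy the gap condition have length at most $Cu_i$. The volume is at most $Ct^{|E|-1}u_i$, as required.

To include activity, condition on $\beta$ and define a vector $g$ cell by cell. On a singleton, let $g_j=0$ if $\beta_j\ne0$, and $g_j=t\,\mathrm{sgn}\,\zeta_j$ otherwise. On a larger cell, let $g_F$ be an integer vector nearest to $G_{FF}^{-1}\zeta_F$. There are at most two choices for a singleton and $O^*(1)$ for a larger cell. Activity gives

$$2g_F^T\zeta_F-g_F^TG_{FF}g_F\ge\ell_F-C,$$

where $\ell_F=\kappa(1-\nu_F)$ for singletons and $\ell_F=\kappa(1+c_2-\nu_F)_+$ otherwise.

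By (A.6), the terms of $g^TGg$ joining different cells total $O^*(\theta|\mathcal F|)$. On our event, the likelihood ratio of $N(Xg,I)$ to $N(0,I)$ is consequently at least $\prod_Fe^{\ell_F/2-C}$. Change measure, apply the first part, sum over $g$ and average over $\beta$. A singleton contributes at most a constant times $e^{-\kappa/2}+\pi$. A larger cell contributes $O^*(e^{-(1+c_2)\kappa/2}+\pi e^{-c_2\kappa/2}+\pi^2)$. □

When the $D_i$ are cells of $\mathcal F$, we absorb the factors $Ct^{|D_i|-1}$ into $\phi$. For small $a$, with or without these factors,

$$\sum_{F\ni j}\phi(F)\le Cf,\qquad\sum_{F\ni j,\ |F|>1}\phi(F)\le fd^{-c_0}. \tag{A.7}$$

Transversals of active families are therefore $Cf$-spread, and they are $fd^{-c_0}$-spread if singletons are excluded. By Lemma A.1, with high probability the union $T$ of any active family satisfies

$$|T|\lesssim fd,\qquad\sum_{j\in T}|(Ju)_j|\lesssim\sqrt m\,\|u\|+\theta\|u\|_1\quad\text{for all }u. \tag{A.8}$$

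Put $V=\{j:\beta_j\ne0\text{ or }|\zeta_j|\ge t\}$ and $V_x=\{j:||\beta_j+\zeta_j|-t|\le x\}$. For a model $S$ with coefficients $b$, let $\mathbf e=b-\beta$. Fix $h\in[\theta^{1/2},\theta^{1/9}]$.

A component $F$ of $S\cup V$ is *quiet* if it has at most $\epsilon_0^2|F|$ anchors. By (A.3), all other components have size at most $L_0$. A component is *clean* if it is not quiet and $\|(J\mathbf e)_F\|_\infty\le h$. Let $Z$ be the union of the components that are not clean.

LEMMA A.3. *With high probability the following hold for all $(L_2,\theta^{1/3})$-stable models.*

(a) *Each clean component is active and has $\|\mathbf e_F\|\le Ct$. Suppose $\{j\}$ is clean and the model is $(1,h)$-stable. Then $j\in S$ implies $|b_j-\beta_j-\zeta_j|\le h$, and unless $j\in V_{2h}$, we have $j\in S$ exactly when $|\beta_j+\zeta_j|\ge t$.*

(b) $|Z|+\|\mathbf e_Z\|^2\lesssim m/\theta$.

(c) *Take the union of the clean components of at most three such models. Its connected components, and also its $\rho$-connected components, are active cells of size at most $L_1$.*

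PROOF. The vector $z=X^T(y-Xb)=\zeta-G\mathbf e$ vanishes on $S$. Stability with tolerance $\tau$ gives $|z_j|\le t+\tau$ everywhere and $|b_j|\ge t-\tau$ on $S$.

(a) We have $(G\mathbf e)_F=(G_{FF}-J_{FF})\mathbf e_F+(J\mathbf e)_F$, so $\|\mathbf e_F\|\le Ct$. For a singleton, $b_j+z_j=\beta_j+\zeta_j-(J\mathbf e)_j$, which gives all the assertions about singletons.

For a larger cell, compare $b_F$ with $\beta_F$ while holding the other coefficients fixed. Stability yields

$$\mathbf e_F^TG_{FF}\mathbf e_F-2\mathbf e_F^T\zeta_F+\kappa|S\cap F|\le\kappa\nu_F+o(1).$$

If $\nu_F\ge2$, the cell is active. If $\nu_F=1$, take $j\in F$ with $\beta_j=0$. Either $|\zeta_j|\ge t$, or $j\in S$ and the display gives $\chi_F^2\ge\kappa/(5K)$. If $\nu_F=0$ and $|S\cap F|\ge2$, the display gives $\chi_F^2\ge2\kappa-o(1)$.

In the remaining case, two members of $F$ have $|\zeta_j|\ge t-1/t$. Their correlation is at most $1-1/K$ in absolute value, so $\chi_F^2\ge(2\kappa-4)/(2-1/K)$, which suffices.

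(b) Nonanchors in $S\cup V$ belong to $S$ and satisfy $|\mathbf e_j|\ge t-o(1)$ and $|(G\mathbf e)_j|\le\epsilon_0t$. At anchors, $|(G\mathbf e)_j|\le4\sqrt K\,t$. By the choice of $\epsilon_0$, any union $T$ of quiet components satisfies

$$\|\mathbf e_T\|^2\ge\kappa|T|/2,\qquad\|(G\mathbf e)_T\|\le\|\mathbf e_T\|/(4K). \tag{A.9}$$

Put $N=|Z|+\|\mathbf e_Z\|^2$. Let $n_1$ count the components that are neither quiet nor clean. Choose in each a point where $|J\mathbf e|>h$, and let $u$ record the signs of $J\mathbf e$ at these points. By (A.8) and (A.6),

$$hn_1\le u^TJ\mathbf e_{Z^c}+u^TJ\mathbf e_Z\lesssim\sqrt{mN}+\theta N.$$

Also $\|\mathbf e_Z\|^2/K\le\mathbf e_Z^T(G\mathbf e)_Z-\mathbf e_Z^TJ\mathbf e_{Z^c}$, and (A.8) bounds the last term by $O^*(\sqrt{mN}+\theta N)$. Using (A.9), we obtain $N\lesssim(\sqrt{mN}+\theta N)/h$. Hence $N\lesssim m/h^2\le m/\theta$.

(c) Such a component $F$ has at least $|F|/(3L_0)$ anchors, so (A.3) gives $|F|\le L_1$. If it is not a singleton, it contains either an active cell with more than one point or two active singletons. The quantity $\chi_F^2+\kappa\nu_F$ increases with $F$, so the calculation in (a) shows that $F$ is active. □

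The last lemma counts sets whose members sustain one another.

LEMMA A.4. *Consider a finite set of objects $o$ with weights $\phi(o)\ge0$, and a class of admissible sets of objects that is closed under taking subsets. Let $\omega(o,I)\ge0$ be subadditive over disjoint unions in $I$. Suppose $\sum_o\phi(o)\le\Phi$ and $\sum_o\phi(o)\omega(o,I)^2\le\Omega$ for every admissible $I$ with $|I|<r$. Then*

$$\sum_{I\text{ admissible},\ |I|=r}\ \prod_{o\in I}\phi(o)\,\omega(o,I\setminus\{o\})\le\big(2e\sqrt{\Phi\Omega}/r\big)^r.$$

PROOF. Sum over ordered tuples and divide by $r!$. Bound the $i$th factor $\omega$ by $\omega_i^<+\omega_i^>$, the contributions of the earlier and later objects, and expand the product.

Consider the term that uses $\omega_i^<$ for $i\in\Lambda$ and $\omega_i^>$ otherwise. By the Cauchy–Schwarz inequality, its square is at most the product of the weighted sums of $\prod_{i\in\Lambda}(\omega_i^<)^2$ and $\prod_{i\notin\Lambda}(\omega_i^>)^2$. Summing out the objects from last to first bounds the former by $\Omega^{|\Lambda|}\Phi^{r-|\Lambda|}$. Summing from first to last bounds the latter by $\Omega^{r-|\Lambda|}\Phi^{|\Lambda|}$. Each of the $2^r$ terms is thus at most $(\Phi\Omega)^{r/2}$. □

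PROOF OF THEOREM 3.1. Take $a\le\delta/8$ and $h=\theta^{1/2}$. Put $\lambda=\sqrt f/\theta$ and $J^*=G_{[\lambda]}$.

A *group* is a family connected by the relation $|J|_{FF'}>\lambda$. We identify it with its union and give it weight $\prod\phi(F)$. By (A.7), the cells related to a given cell have total weight at most $Cf/\lambda^2=C\theta^2$. Counting spanning trees, the groups of $s$ cells containing a given variable have total weight at most $Cf(C\theta^2)^{s-1}$.

With high probability, therefore, every active group has at most $s_0=\lceil1/a\rceil+1$ cells. Take $L=s_0L_2$. By Lemma A.1(a), each variable has correlation exceeding $\lambda$ with only $O^*(1)$ cells of any active family.

Let $S$ be $L$-stable, and let $\Delta$ be its coefficient vector minus that of $\hat S$. Apply Lemma A.3 to both models. Let $Z'$ be the union of those components of $S\cup\hat S\cup V$ that meet either exceptional set $Z$. The other components form an active family $\mathcal F$, which we split into maximal groups.

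Enlarge $Z'$ to $Z''$ by adding each group that has a correlation exceeding $\lambda$ with a point of $Z'$. Lemma A.3 and the degree bound give

$$|Z''|+\|\Delta_{Z''}\|^2\lesssim\theta^{-3}m.$$

From now on, groups are those outside $Z''$. A group is *flipped* if $S$ and $\hat S$ differ on it. Let $r$ be the number of flipped groups. It suffices to exclude $r\ge\theta^{-7}m$, so suppose this holds.

*Step 1: the unflipped groups have little effect.* On an unflipped group $D$, each coordinate has $\Delta_j=0$ or $(G\Delta)_j=0$. Hence $\|\Delta_D\|\le C\|(J^*\Delta)_D\|$. These coordinates also contribute nothing to $\Delta^TG\Delta$, so $\|\Delta\|^2\lesssim r$. By (A.5), $\|\Delta\|_1\lesssim r+\sqrt{mr}+\lambda\|\Delta\|_1$, and therefore $\|\Delta\|_1\lesssim r$.

Put $\alpha=\lambda/\theta$. For any $u$ with $\|u\|_1+\|u\|^2\lesssim r$, inequality (A.4) shows that at most $O^*\{r(f/x^2+\lambda/x)\}$ entries of $|J^*u|$ on $\bigcup\mathcal F$ exceed $x$. Thus the entries exceeding $\alpha$ number $O^*(\theta r)$ and have sum $O^*(\alpha r)$. The other entries have sum of squares $O^*(\alpha^2r)$.

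Let $w$ be the restriction of $\Delta$ to the unflipped groups on which $|J^*\Delta|\le\alpha$. Then $\|w\|_\infty\le C\alpha$ and $\|w\|^2\lesssim\alpha^2r$. Let $u$ hold the signs of $J^*w$ on the flipped groups. Splitting $J^*u$ at $\alpha$ gives

$$\sum_{j\text{ in flipped groups}}|(J^*w)_j|=w^TJ^*u\lesssim\alpha^2r.$$

So $|J^*w|\le\eta:=\alpha^2/\theta=f\theta^{-5}$ on all but $O^*(\theta r)$ flipped groups. Call the groups with this property $D_1,\dots,D_{r'}$, where $r'\ge r/2$. The rest $T_0$ of the support of $\Delta-w$ has size $O^*(\theta r)$. Put $T=T_0\cup\bigcup D_i$.

*Step 2: counting.* Round $\Delta-w$ randomly, without bias, to an integer vector $g$. By Hoeffding's inequality and Proposition 3.1 with $R=\emptyset$, some outcome satisfies, for every $i$,

$$\mathrm{gap}(D_i)\le C\max_{j\in D_i}\bigg\{\eta+\Big|\sum_{l\in T\setminus D_i}G_{jl}g_l\Big|+t\Big(\sum_{l\in T\setminus D_i}G_{jl}^2\Big)^{1/2}\bigg\}. \tag{A.10}$$

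There are at most $e^{r'}$ possibilities for $(T_0,g_{T_0})$, each with $\|g_{T_0}\|^2\lesssim r'$. Fix one. Apply Lemma A.4 to groups of at most $s_0$ cells carrying integer labels bounded by $Ct$. A set of these is admissible if its cells form a family disjoint from $T_0$. Use the weights from Lemma A.2, and let $\omega$ be the right side of (A.10).

The total weight at each variable is $O^*(f)$, and $\|G\|\le K$. Hence $\Phi\lesssim fd$ and $\Omega\lesssim f(r'+d\eta^2)$. The probability that any such configuration exists is at most

$$\sum_{r'\ge\theta^{-7}m/2}\Big\{O^*\big(\sqrt{m/r'}+\theta^{-5}m/r'\big)\Big\}^{r'}\le d^{-c}.$$

Thus $|S\triangle\hat S|\le Lr+|Z''|\le\theta^{-8}m$. □

PROOF OF THEOREM 3.2. Here $f\asymp d^{-1/2}$ and $m\le K^2$. Put

$$\theta_1=\theta^{1/3},\qquad h=\theta^{1/9},\qquad r_0=\theta^{-1/50}.$$

By Theorem 3.1, choose $L>L_2$ so that all $L$-stable models are within $r_0$ variables of $\hat S$. Call a model *regular* if it is $(L_2,\theta_1)$-stable and within $r_0+1$ variables of $\hat S$. If $S_0$ is $L$-stable and $\gamma_j\le\theta^{2/3}$, then $S_0\triangle\{j\}$ is regular.

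*Step 1: all components of a regular model are clean.* Apply Lemma A.3 with $\theta_1$ in place of $\theta$ and $h_1=\theta_1^{1/2}$ in place of $h$. Denote by $Z$ its exceptional set, and by $Y$ the union of its clean components with more than one point. We continue to write $J=G_{[\theta]}$. Let

$$\psi_l=(\beta_l+\zeta_l)1\{|\beta_l+\zeta_l|\ge t\}-\beta_l.$$

Truncated at $|\zeta_l|\le2\sqrt{\log d}$, this variable is bounded by $Ct$, vanishes outside $V$ and has mean zero by symmetry. So (A.2) gives $\|J\psi\|_\infty\lesssim\sqrt f+\theta$. By Lemma A.3,

$$|(J(\mathbf e-\psi))_j|\lesssim\theta/\theta_1+h_1\sum_{l\in V}|J_{jl}|+\sum_{l\in V_{2h_1}\cup Y}|J_{jl}|.$$

We have $\sum_l|J_{jl}|\le\sqrt{Kd}$, $P(l\in V)\le Cf$, and $P(l\in V_x)\le Cfx$ for $x\le1/t$. Use (A.2) for $V$ and $V_{2h_1}$, and Lemma A.1(a) for $Y$. The result is $\|J\mathbf e\|_\infty\lesssim h_1$, so $\|J\mathbf e\|_\infty\le h$.

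Return to the graph at level $\theta$. A component $T$ of $S\cup V$ has at least $(|T|-|Z|)/L_0$ anchors, so (A.3) gives $|T|\lesssim1/\theta_1$. Hence $\|J_{TT}\|\to0$, and

$$\|\mathbf e_T\|\le2K\{\|(G\mathbf e)_T\|+h|T|^{1/2}\}.$$

By (A.9), $T$ cannot be quiet. It is therefore clean.

*Step 2: refitting is negligible.* Let $S$ be regular, and let $\mathcal F$ be any active family covering $S\cup\hat S\cup V$. Define $\Delta$ as before, and let $D$ be the union of the flipped cells. We claim that, with high probability, in all such cases each flipped cell $F$, with $E=F\cap(S\triangle\hat S)$, satisfies

$$\tfrac12\mathrm{gap}(F)+\frac{Q(S\triangle E)-Q(S)}{t}\le d^{-1/2}+C\max_{j\in F}\Big|\sum_{l\in D\setminus F}G_{jl}\Delta_l\Big|. \tag{A.11}$$

Use Proposition 3.1 with $R=\hat S\setminus D$. Let $w$ equal $\Delta$ on $D\setminus F$, vanish outside $R\cup(D\setminus F)$, and be determined on $R$ by $(Gw)_R=0$. Then $\sum_{l\notin F}H_{jl}\Delta_l=(Gw)_j$. On an unflipped cell $F'$, with $R'=R\cap F'$,

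$$w_{R'}=-G_{R'R'}^{-1}\sum_{l\notin F'}J_{R'l}w_l. \tag{A.12}$$

We have $\|w\|^2\lesssim r_0$, so (A.8) and (A.12) give $\|w\|_1\lesssim r_0$. Consequently $\|w_R\|_\infty\le h$, and by (3.1) each flipped cell has gap at most $h$. For $j\in F$, (A.12) gives

$$\sum_{i\in R}G_{ji}w_i=-\sum_lN_{jl}w_l,\qquad N_{jl}=\sum_{F'\text{ unflipped},\ l\notin F'}J_{jR'}G_{R'R'}^{-1}J_{R'l}.$$

Put $x_0=d^{-1/2}r_0^{-4}$ and $p_{jF'l}=|J|_{jF'}|J|_{F'l}$. Each term with $p_{jF'l}>x_0$ is at most $Cp_{jF'l}^2/x_0$ in absolute value. Compare the other terms with

$$\tilde N_{jl}=\sum_iJ_{ji}J_{il}\,1\{|J_{ji}J_{il}|\le x_0\}\,1\{|\beta_i+\zeta_i|\ge t\}.$$

By Lemma A.3(a), discrepancies arise only from $V_{2h}$ and from cells with more than one point. They total at most a constant times the sum of $\min(J_{ji}^2,x_0)+\min(J_{il}^2,x_0)$ over those variables $i$. By (A.2) and Lemma A.1(a), this is $O^*(fh+x_0)$.

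Also, (A.2) gives $|\tilde N_{jl}-E\tilde N_{jl}|\lesssim\sqrt{fx_0}$. Let $\Pi$ be the diagonal matrix of the probabilities $P(|\beta_i+\zeta_i|\ge t)$. Then $|E\tilde N_{jl}|\le x_0+n_{jl}$, where

$$n_{jl}=x_0^{-1}\Big\{(J\Pi J)_{jl}^2+Cf\sum_iJ_{ji}^2J_{il}^2\Big\},\qquad\sum_ln_{jl}\le Cr_0^4.$$

It follows that $|\sum_lN_{jl}w_l|\lesssim d^{-1/2}/r_0+\Xi_F$, where

$$\Xi_F=\sum_{F''}\big(h+1\{\mathrm{gap}(F'')\le h\}\big)\sum_{j\in F,\ l\in F''}\Big(n_{jl}+x_0^{-1}\sum_{F'}p_{jF'l}^2\Big).$$

Here $F''$ ranges over *all* active cells that form a family with $F$, and $F'$ over all active cells that form a family with both. Thus $\Xi_F$ does not depend on $S$ or $\mathcal F$. Lemma A.2 and (A.7) give

$$\sum_FE\big[\Xi_F;\ \mathcal G,\ F\text{ active},\ \mathrm{gap}(F)\le u\big]\le Cuhr_0^4.$$

With high probability no active cell has gap below $d^{-2}$. Apply Markov's inequality on dyadic ranges of $u\in[d^{-2},1]$. Outside an event of probability $O^*(hr_0^5)$, every active cell with gap at most 1 has $\Xi_F\le\mathrm{gap}(F)/r_0$. This proves (A.11).

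*Step 3: if $S$ is $L$-stable, every flipped cell is a singleton.* By (A.11), each flipped cell satisfies

$$\mathrm{gap}(F)\le r_0^2\big(d^{-1/2}+\max_{F'}|J|_{FF'}\big),$$

where the maximum is over the other flipped cells. Put $\lambda_0=r_0^3d^{-1/2}$, and suppose that $F_1$ is flipped with $|F_1|>1$.

If its maximum is at most $\lambda_0$, then $\mathrm{gap}(F_1)\le2r_0^2\lambda_0$. The expected number of such cells is $O(r_0^5d^{-c_0})$.

Otherwise, pass repeatedly to the flipped cell attaining the maximum, breaking ties by a fixed order on pairs. This produces distinct cells $F_1,\dots,F_s$ whose last two members choose each other. The numbers $x_i=|J|_{F_iF_{i+1}}$ all exceed $\lambda_0$. Moreover $\mathrm{gap}(F_i)\le2r_0^2x_i$, where $x_s:=x_{s-1}$.

Sum the bound of Lemma A.2 over these chains, beginning with $F_1$. Each of the first $s-2$ cells contributes at most $Cr_0^2f/\lambda_0\le1/2$. The last pair contributes at most $Cr_0^4f^2d$. The requirement $|F_1|>1$ supplies a factor $d^{-c_0}$. The total is $O(r_0^4d^{-c_0})$, which proves the claim.

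We may apply this to the $\rho$-connected components of the union of $V$, $\hat S$, $S$ and any third regular model, by Lemma A.3(c). Hence each point of $D=S\triangle\hat S$ is more than $\rho$ away from every other point of that union.

By Lemma A.3(a), $\Delta_l=ts_l+O(h)$ on $D$ for signs $s_l$. Put $\sigma_j^2=\sum_{l\in D\setminus\{j\}}G_{jl}^2$. Since $h\sqrt{r_0}\to0$, inequality (A.11) gives, for either center $S_0\in\{S,\hat S\}$ and every $j\in D$,

$$\gamma_j\le C\bigg\{d^{-1/2}+\Big|\sum_{l\in D\setminus\{j\}}G_{jl}s_l\Big|+\sigma_j\bigg\}. \tag{A.13}$$

In particular $\gamma_j\le Cr_0\theta\le\theta^{2/3}$. For any other $j'$ with $\gamma_{j'}\le\theta^{2/3}$, take $S_0\triangle\{j'\}$ as the third model. This shows that $j'$ is more than $\rho$ away from $j$. Therefore $D\subset W_0$.

*Step 4: self-sustaining families are small.* A *marked cell* is a cell $F$ with a point $j\in F$ and labels $s_j,v_j\in\{0,\pm1\}$. For a family $I$ of marked cells, let

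$$\omega_i(I)=\kappa d^{-1/2}+t\Big|\sum G_{ij}s_j\Big|+Mt\Big|\sum G_{ij}v_j\Big|+Mt\Big(\sum G_{ij}^2\Big)^{1/2},$$

where the sums are over the marked points. Fix $C'$, and suppose that $I$ is active and

$$\mathrm{gap}(F)\le C'\max_{i\in F}\omega_i(I\setminus\{F\})\quad\text{for every }F\in I. \tag{A.14}$$

For families of size $r$, Lemmas A.2 and A.4 apply with $\Phi\le Cfd$ and $\Omega\le Cf(\kappa^2+M^2\kappa r)$. Such a family therefore exists with probability at most

$$\big\{C(\kappa^2+M^2\kappa r)^{1/2}/r\big\}^r,$$

which is at most $e^{-r}$ once $r\ge CM^2\log d$. With high probability, for every $M$ used by the algorithm, (A.14) thus implies $|I|\le CM^2\log d$. Taking the singletons of $D$, with $v=0$ and $M=1$, gives $|D|\le C\log d$.

*Step 5: the search succeeds.* Let $S$ be $L$-stable and let $S_0$ be either $S$ or $\hat S$. We show that Search$(S_0)$ outputs the other model.

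For the initial $M$ we have $\sqrt{|D|}\le M$. By (A.13) and the Cauchy–Schwarz inequality, $D\subset U_M(\emptyset,0)$ if $A$ is large enough.

For each later $M$, sample the points of $D$ independently with probability $1/M$. Put $v_l=s_l$ on the sample and $v_l=0$ elsewhere. The sum $\sum_{l\in D\setminus\{j\}}G_{jl}(s_l-Mv_l)$ has mean zero and variance at most $M\sigma_j^2$. Its absolute value exceeds $M\sigma_j$ with probability at most $1/M$.

Let $P$ consist of the sample and the points $j\in D$ for which this bound is exceeded. Some outcome has $|P|\le2|D|/M$. For that outcome (A.13) implies (3.2) with $T=D$, so $D\subset U_M(P,v)$.

It remains to show that these cores $U$ are not abandoned. For $j\in U$, let $F_j$ be the component of $S\cup\hat S\cup V\cup\{j\}$ containing $j$. By Lemma A.3(c), it is active and has at most $L_1$ points. Points of $W_0$ are more than $3L_1$ apart, so the $F_j$ form a family. Mark $F_j$ at $j$, with $s_j=v_j=0$ for $j\notin D$.

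For $j\in D$, condition (A.14) follows from (A.13) with center $\hat S$. For $j\in U\setminus D$,

$$\mathrm{gap}(F_j)\le2t\max(\gamma_j,0)+C\max_{i\in F_j}\bigg\{d^{-1/2}+t\Big|\sum_{l\in D}G_{il}s_l\Big|+t\sigma_i\bigg\}.$$

This is immediate if $S_0=\hat S$. If $S_0=S$, it follows from (A.11) applied to the regular model $S\triangle\{j\}$. Together with (3.2), it gives (A.14) with $C'$ depending on $A$. Step 4 now yields $|U|\le CM^2\log d$.

Choose $B$ larger than this constant and large enough that $4|D|\le B\log d$. Each chosen $P$ lies in $D$, hence in the preceding core, so the search follows this branch to $M=1$ and outputs $S_0\triangle D$. The first call of Search therefore finds $\hat S$, and the second lists every $L$-stable model. □

PROOF OF COROLLARY 3.1. Let $\tilde S$ minimize BIC, and put $\tilde\kappa=\mathrm{RSS}(\tilde S)\log n/(n\sigma^2)$. By concavity of the logarithm, $\tilde S$ minimizes (2.1) with $\kappa=\tilde\kappa$. We first show that, with high probability,

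$$\tilde\kappa=\log n+O^*(d^{-1/2}). \tag{A.15}$$

Take $\sigma=1$ for this purpose, and note that $\|\varepsilon\|^2=n+O^*(\sqrt n)$. The support of $\beta$ has size $O(\sqrt d)$, and comparing its BIC with that of $\tilde S$ gives the upper bound.

For any fixed $\kappa$ of order $\log d$, Lemma A.3 and (A.8) give $|\hat S\cup V|\lesssim fd$. Therefore

$$\mathrm{RSS}(\hat S)\ge\|\varepsilon\|^2-K\|\zeta_{\hat S\cup V}\|^2\ge\|\varepsilon\|^2-O^*(fd).$$

Moreover, $\mathrm{RSS}(\hat S)$ is nondecreasing in $\kappa$. The full model has RSS at least $n/(2K)$, so $\tilde\kappa\ge(\log n)/(2K)$. The display at this value of $\kappa$ gives $\tilde\kappa\ge\log n-1$. A second application, at $\kappa=\log n-1$, proves (A.15).

The algorithm of Section 3.3 depends on $\kappa$ and $\sigma$ only through $\kappa\sigma^2$. Run it for each integer power of $1+d^{-1/2}/L$ within a factor 2 of $\hat\sigma^2\log n$, where $\hat\sigma^2$ is the unbiased estimate from the full model. Return the listed model with the smallest BIC. This takes polynomial time.

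The model $\tilde S$ is $L$-stable for the grid value just below $\tilde\kappa\sigma^2$. By (A.15), that value belongs to a deterministic set of $O^*(1)$ grid points. Theorem 3.2 and a union bound complete the proof. □

PROOF OF PROPOSITION 4.1. Let $\ell=L+1$, let $q$ be the power of 2 in $(e^\kappa/2,e^\kappa]$, and put $\mu=\kappa^{-3}q^{-1/2}$. Constants may now depend on $L$.

Take a symmetric Hadamard matrix of order $q$ and set its diagonal to zero, obtaining $H_0$. By Ramsey's theorem and averaging, we may choose its overall sign so that at least $cq^\ell$ sets $T$ of size $\ell$ have all off-diagonal entries equal to $-1$. Let $G$ have $\lfloor d/q\rfloor$ diagonal blocks $I+\mu H_0$, followed by an identity block. Then $\|G-I\|\le2\kappa^{-3}$. The blocks give independent optimization problems, and we consider one of them.

Suppose that $\|\zeta\|_\infty\le Ct$, $|S|\le3\sqrt q$ and $j,l\notin S$. The residual correlations of $S$ are $z_j=\zeta_j+O(\kappa^{-3}t)$. The Gram matrix after projecting out $S$ has entries $H_{jl}=G_{jl}+O(\kappa^{-3}\mu)$. Hence

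$$Q(S\cup\{j\})-Q(S)=\kappa-z_j^2/H_{jj}=\kappa-\zeta_j^2+o(1), \tag{A.16}$$

$$Q(S\cup\{j,l\})-Q(S\cup\{j\})-Q(S\cup\{l\})+Q(S)=2G_{jl}\zeta_j\zeta_l+o(\kappa\mu). \tag{A.17}$$

Also, $Q(S)\le Q(\emptyset)$ implies

$$|S|\le\sum_j\{(1+3\kappa^{-3})\zeta_j^2-\kappa+1\}_+, \tag{A.18}$$

and the right side has expectation $o(\sqrt q)$.

Fix one of the sets $T$, and let $R$ be the best model disjoint from $T$. For a large constant $C'$, the following conditions depend only on $\zeta_{T^c}$.

(i) $\|\zeta_{T^c}\|_\infty\le2t$, the terms of (A.18) outside $T$ sum to at most $\sqrt q/2$, and $\|E(\zeta_T\mid\zeta_{T^c})\|\le1/\kappa$.

(ii) For every integer $1\le r\le2\sqrt q$, fewer than $r$ variables $j\notin T$ satisfy $Q(R\triangle\{j\})-Q(R)\le C'\kappa\mu r$.

Condition (i) has probability tending to one. Under (i), a variable counted in (ii) has $|\zeta_j|\ge t-1/t$ by (A.16). The proof of Lemma A.2 for a single variable, applied to the design without $T$, bounds the expected count by $Cqe^{-\kappa/2}\kappa\mu r\le Cr/\kappa^2$. Markov's inequality over the $O(\kappa)$ dyadic ranges of $r$ shows that (ii) also has probability tending to one.

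Let $\mathcal E_T$ be the event that (i) and (ii) hold and that every $j\in T$ has $z_j>0$ and

$$Q(R\cup\{j\})-Q(R)=\kappa\mu(\ell-1+u_j),\qquad u_j\in[1/4,1/2].$$

Given $\zeta_{T^c}$, this confines each $\zeta_j$ to an interval of length at least $ct\mu$ located at $t+o(1/t)$. The conditional covariance of $\zeta_T$ is $I+O(\kappa^{-3})$. Therefore $P(\mathcal E_T)\ge(ct\mu e^{-\kappa/2})^\ell$.

On $\mathcal E_T$, equation (A.17) gives, for $T'\subset T$ of size $i$,

$$Q(R\cup T')-Q(R)=\kappa\mu\Big\{i(\ell-i)+\sum_{j\in T'}u_j+o(1)\Big\}. \tag{A.19}$$

Both $R$ and the optimal model have size at most $\sqrt q$. Suppose they differ at $r\ge1$ variables outside $T$. Summing (A.17) shows that each of these variables has $Q(R\triangle\{j\})-Q(R)\le C\kappa\mu(r+\ell)$, contrary to (ii). By (A.19), $R$ is therefore optimal.

The set $T$ consists of exactly the variables whose change at the optimum costs at most $C'\kappa\mu$, so the events $\mathcal E_T$ are disjoint. Their union has probability at least $c(qt\mu e^{-\kappa/2})^\ell\ge\kappa^{-3\ell}$.

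On $\mathcal E_T$, the model $R\cup T$ is $(L,0)$-stable. Indeed, removing between 1 and $\ell-1$ points of $T$ increases $Q$ by (A.19). Each additional change outside $T$ increases it further, by (ii) with $r=1$ and (A.17).

Finally, any combination of $(L,0)$-stable models of the blocks is $(L,0)$-stable. There are at least $m/2$ independent blocks, and at least one. Each has a nonoptimal stable model with probability at least $\kappa^{-3\ell}$. The first assertion follows at once, and the second follows from Chebyshev's inequality. □
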